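\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title[Fourier decay and Edgeworth expansions for $t$-tests]{Sharp Fourier decay conditions for general order Edgeworth expansions of generalized $t$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much decay of the characteristic function of the observations guarantees a $K$-term Edgeworth expansion for a $t$-statistic. If $K+2$ moments are finite and the characteristic function is $O(|u|^{-\gamma})$, $0<\gamma<1/2$, the error is $o(n^{-K/2}+n^{-\rho})$ with $\rho=(2-\gamma)/(2-4\gamma)$. Under Cram\'er's condition alone the same holds with $\rho=1$. The term $o(n^{-\rho})$ cannot be improved, even for bounded data. Thus Cram\'er's condition suffices for two terms but not for three, and the exact threshold for $K\ge3$ terms is $\gamma=(K-2)/(2K-1)$. The upper bounds hold for adjusted expansions of one- and two-sample statistics, uniformly in the coefficients of the variance estimator, and only one of the two populations has to be smooth.
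\end{abstract}

\maketitle

\section{Introduction}

For a standardized mean, an Edgeworth expansion (EE) with $K$ correction terms has error $o(n^{-K/2})$ as soon as $E|X|^{K+2}<\infty$ and Cram\'er's condition $\limsup_{|u|\to\infty}|Ee^{iuX}|<1$ holds \cite{petrov}. In inference the variance has to be estimated, and the statistic then depends on the sums of both $X_i$ and $X_i^2$. It is natural to ask what this costs in moments and in smoothness.

The question about moments has been answered. The theory of Bhattacharya and Ghosh \cite{BG78} gives the expansion for Student's statistic under $2(K+2)$ moments and Cram\'er's condition for the vector $(X,X^2)$; see \cite{chibisov,BG88} for weaker moment conditions. Hall \cite{hall} showed that $K+2$ moments suffice if the law of $X$ is non-singular, that is, has an absolutely continuous component. Bai and Rao \cite{BR} and Babu and Bai \cite{BB} worked with a conditional form of Cram\'er's condition. Recent refinements keep assumptions of this kind. The non-uniform bounds of Beckedorf and Rohde \cite{BeR} are for symmetric non-singular laws, and the multivariate expansions of Das \cite{das} impose Cram\'er's condition jointly on the coordinates and their squares.

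Less is known when only the characteristic function of $X$ is controlled. Bloznelis and Putter \cite{BP} settled the case $K=1$, where a non-lattice law with three moments is enough. G\"otze and Bloznelis \cite{GB} obtained two terms for symmetric statistics under Cram\'er's condition on the linear part. Their theorem excludes quadratic parts with kernel $g(x)h(y)+h(x)g(y)$, which is the form arising for the $t$-statistic. An example of G\"otze and van Zwet, reproduced in \cite{GB}, shows that for statistics built from $n$-dependent functions of the data, Cram\'er's condition on the linear part does not by itself give two terms.

Gerlovina and Hubbard \cite{GH} placed the ordinary, Welch and moderated $t$-statistics in one family, indexed by coefficients $A$ and $B$ of the variance estimator. Their adjusted Edgeworth expansions (AEE) keep these coefficients unexpanded. Theorems 4.1 and 4.2 of \cite{GH} assert validity of AEE when the coefficients are absolutely convergent power series in the reciprocal sample sizes. The argument reduces AEE to the classical expansion of \cite{BG78}, and so relies on the moment and smoothness hypotheses of the latter. Smooth transformations that depend on $n$ were also studied by Skovgaard \cite{skov}.

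We prove validity of AEE under $K+2$ moments, for arbitrary bounded coefficients with $A$ bounded away from zero, and under a condition on $Ee^{iuX}$ that allows singular laws and does not imply the joint or the conditional Cram\'er condition. We also show that the decay exponent we require is the smallest possible for every $K\ge2$. To our knowledge both conclusions are new already for the ordinary Student statistic. In particular, the classical theorem for standardized means carries over to studentized means for $K=2$ and fails for every $K\ge3$.

Section \ref{sec:aee} defines the statistics and their expansions. Section \ref{sec:cf} states the smoothness conditions and the estimates we derive from them. The theorems are in Section \ref{sec:valid} and their consequences in Section \ref{sec:results}, followed by a discussion. Proofs are in the appendices.

\section{Adjusted Edgeworth Expansions}\label{sec:aee}

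We use the framework of \cite{GH}. Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X$, with $EX=0$ and variance $\sigma_x^2>0$. Let $\bar X$ and $\bar X_s$ be the averages of $X_i$ and of $X_i^2-\sigma_x^2$. The generalized one-sample $t$-statistic is
\begin{equation}\label{one}
\hat\theta=\sqrt n\,\bar X/s,\qquad s^2=A+B(\bar X_s-\bar X^2).
\end{equation}
For two independent samples of sizes $n_x,n_y$ from $X$ and $Y$, where $EY=0$ and $EY^2=\sigma_y^2\ge0$, put $n=(n_x+n_y)/2$, $b_x=n/n_x$, $b_y=n/n_y$ and
\begin{equation}\label{two}
\hat\theta=\sqrt n\,(\bar X-\bar Y)/s,\qquad s^2=A+B_x(\bar X_s-\bar X^2)+B_y(\bar Y_s-\bar Y^2).
\end{equation}
When $s^2\le0$, $\hat\theta$ may be given any value. Statistic \eqref{one} is the case $Y\equiv0$, $n_x=n_y$, $B_x=B$, $B_y=0$ of \eqref{two}.

Let $\sigma^2=b_x\sigma_x^2+b_y\sigma_y^2$ and $r^2=\sigma^2/A$. With $\Phi$ and $\phi$ the standard normal distribution function and density, the $K$-term AEE and its error are
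\[
\tilde F_{n,K}(x)=\Phi\Big(\frac xr\Big)+\sum_{j=1}^K n^{-j/2}q_j(x;r)\,\phi\Big(\frac xr\Big),\qquad
\Delta_{n,K}=\sup_x\big|P(\hat\theta\le x)-\tilde F_{n,K}(x)\big|.
\]
Here $q_j$ are the polynomials of the formal EE, computed from the cumulants of the Taylor expansion of $\hat\theta$ with $A,B_x,B_y,b_x,b_y$ treated as constants. They involve moments up to order $j+2$.

Our only assumption on the coefficients is that, for a fixed $L\ge1$,
\begin{equation}\label{range}
L^{-1}\le A\le L,\qquad 0\le B,B_x,B_y\le L,\qquad b_x,b_y\le L.
\end{equation}
They may depend on the sample sizes in any way. Note that $b_x,b_y>1/2$.

Below, $c$ and $C$ are positive constants that may change from line to line and depend only on the laws, $K$, $L$ and other fixed parameters. A quantity is \emph{negligible} if it is $O(n^{-N})$ for every $N$.

\section{Characteristic Function of $(X,X^2)$}\label{sec:cf}

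For $\xi=(u,v)$ let $e_\xi(x)=e^{i(ux+vx^2)}$. For a finite measure $\nu$ write $f_\nu(\xi)=\int e_\xi\,d\nu$, and let $f(\xi)=Ee_\xi(X)$. We consider the following conditions on $X$.
\begin{itemize}
\item[$(\mathrm C_0)$] Cram\'er's condition: $\limsup_{|u|\to\infty}|f(u,0)|<1$.
\item[$(\mathrm C_\gamma)$] For $0<\gamma<1/2$: there is a nonzero positive measure $\nu$, not exceeding the law of $X$, with $f_\nu(u,0)=O(|u|^{-\gamma})$.
\item[$(\mathrm C_*)$] For some $\epsilon>0$, $\limsup_{|u|\to\infty}\sup_{|v|\le\epsilon|u|}|f(u,v)|<1$.
\end{itemize}
For $\gamma>0$, condition $(\mathrm C_\gamma)$ holds in particular if $Ee^{iuX}=O(|u|^{-\gamma})$. Decay with an exponent above $1/2$ forces a square integrable density, so this scale runs from Cram\'er's condition up to non-singularity.

Condition $(\mathrm C_*)$ is included to cover the earlier assumptions. It follows from Cram\'er's condition for $(X,X^2)$, and hence from non-singularity. Since $|f(u,v)|\le E|E(e^{iuX}\mid X^2)|$, it also follows from the conditional Cram\'er condition, which requires the upper limit of the right side to be less than one.

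Under each condition we can fix a \emph{compactly supported} probability measure $\nu$ such that $c\nu$ does not exceed the law of $X$ and $f_\nu$ satisfies the bound in the condition. Under $(\mathrm C_0)$ or $(\mathrm C_*)$, condition $X$ on a large interval, which changes $f$ uniformly little. Under $(\mathrm C_\gamma)$, multiply the given measure by a smooth cutoff and normalize; this convolves its transform with a Schwartz function. Define $\ell\ge0$ by
\[
\ell(\xi)^2=1-|f_\nu(\xi)|^2=\frac12\iint\big|e_\xi(x)\overline{e_\xi(x')}-1\big|^2\,d\nu(x)\,d\nu(x').
\]
Then $\ell$ is even, $\ell(\xi)\le C|\xi|$, and $\ell(\xi+\eta)\le\ell(\xi)+\ell(\eta)$ by Minkowski's inequality. For $0\le\gamma<1/2$ put
\[
d=2\gamma,\qquad \rho=\rho(\gamma)=\frac{2-\gamma}{2-4\gamma}=1+\frac{3d}{4(1-d)}.
\]

The obstacles to an expansion are the large frequencies at which $\ell$ is small. The first proposition says where they can lie.

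\begin{prop}\label{p1}
Under any of the conditions there is $c_0>0$ such that
\begin{itemize}
\item[(i)] $\ell(\xi)\ge c\min(1,|\xi|)$ whenever $|v|\le c_0$.
\end{itemize}
Under $(\mathrm C_\gamma)$, $0\le\gamma<1/2$, there is also $\delta\in(0,1/2]$ such that
\begin{itemize}
\item[(ii)] for every $M>0$, if $|u|$ is large enough and $\ell(u,v)\le\delta$, then $|v|\ge M|u|^d$;
\item[(iii)] if $d>0$, then $\ell(\xi)\ge c|\xi|^{-(1-d)/d}$ whenever $|\xi|\ge c_0$.
\end{itemize}
\end{prop}

Part (iii) is a weak Cram\'er condition in the sense of Angst and Poly \cite{AP}. Our main estimate bounds the total weight of the bad frequencies in a narrow cone around the $u$-axis.

\begin{prop}\label{p2}
Assume $(\mathrm C_\gamma)$, $0\le\gamma<1/2$, and let
\[
E_k=\{\xi:\ \ell(\xi)\le1/k,\ |v|\ge c_0,\ |u|\ge k|v|\}.
\]
Then $\int_{E_k}|v|^{-3/2}\,d\xi=o(k^{-2\rho})$ as the real parameter $k$ tends to infinity.
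\end{prop}

\begin{prop}\label{p3}
Fix $c_1,p>0$ and let $\Gamma=\{\xi:\ c_0\le|v|\le\Lambda|u|/\sqrt n,\ |u|\le n^p\}$. Under $(\mathrm C_\gamma)$, $0\le\gamma<1/2$, uniformly in $1\le\Lambda\le\log^2n$,
\[
\int_\Gamma|v|^{-3/2}e^{-c_1n\ell(\xi)^2}\,d\xi\le\Lambda^{2\rho}\,o(n^{-\rho}).
\]
Under $(\mathrm C_*)$ the integral is negligible.
\end{prop}

The proofs are in Appendix \ref{app:prop}. Studying level sets of a characteristic function through their sums is an idea from the theory of concentration functions \cite{halasz}. Separation of near-maxima by means of Cram\'er's condition is also central to \cite{GB}.

\section{Validity of AEE}\label{sec:valid}

\begin{theorem}\label{t1}
Let $K\ge1$ and $E|X|^{K+2}<\infty$. If $X$ satisfies $(\mathrm C_\gamma)$ with $0\le\gamma<1/2$, then for the statistic \eqref{one}, uniformly over \eqref{range},
\begin{equation}\label{main}
\Delta_{n,K}=o\big(n^{-K/2}+n^{-\rho(\gamma)}\big).
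\end{equation}
If $X$ satisfies $(\mathrm C_*)$, then $\Delta_{n,K}=o(n^{-K/2})$ with the same uniformity.
\end{theorem}

\begin{theorem}\label{t2}
Let $X$ be as in Theorem \ref{t1} and let $E|Y|^{K+2}<\infty$. Then the conclusions of Theorem \ref{t1} hold for the statistic \eqref{two}. No smoothness is required of $Y$.
\end{theorem}

The second term in \eqref{main} is optimal, including the little $o$.

\begin{theorem}\label{t3}
Let $0\le\gamma<1/2$ and let $\epsilon_n>0$ tend to zero. There is a bounded mean-zero $X$, not depending on $n$, with $Ee^{iuX}=o(|u|^{-\gamma})$, such that for the ordinary $t$-statistic $(A=\sigma_x^2$, $B=1)$ and every $K$,
\[
\limsup_{n\to\infty}\frac{\Delta_{n,K}}{\epsilon_n\,n^{-\rho(\gamma)}}=\infty.
\]
\end{theorem}

The proofs are in Appendix \ref{app:thm}. Informally, the exponent arises as follows. The event $\{\hat\theta>x\}$ is bounded by a parabola in the plane of $(\sum X_i,\sum X_i^2)$. For $x$ of order one, its normals are the frequencies with $|u|\asymp\sqrt n|v|$. Such a frequency contributes about $n^{-1}|v|^{-3/2}$ to the error if $\ell\lesssim n^{-1/2}$ there. By Proposition \ref{p1}(ii) this requires $|v|\gg n^{\gamma/(1-2\gamma)}$, so one frequency contributes $o(n^{-\rho})$. Proposition \ref{p2} shows that their total obeys the same bound.

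\section{Results}\label{sec:results}

\subsection{The threshold for $K$ terms}

The inequality $\rho(\gamma)\ge K/2$ is equivalent to $\gamma\ge(K-2)/(2K-1)$. Theorems \ref{t1} and \ref{t3} therefore give the following.

\begin{cor}
Let $K\ge2$ and $0\le\gamma<1/2$. The $K$-term EE of Student's statistic has error $o(n^{-K/2})$ for every mean-zero law with $K+2$ finite moments satisfying $(\mathrm C_\gamma)$ if and only if
\[
\gamma\ge\frac{K-2}{2K-1}.
\]
\end{cor}

The thresholds for $K=2,3,4,5$ are $0$, $1/5$, $2/7$ and $1/3$. For example, the four-term expansions computed in \cite{GH} are valid under six moments and $Ee^{iuX}=O(|u|^{-2/7})$, and no smaller exponent suffices.

By the last assertion of Theorem \ref{t1}, the laws in Theorem \ref{t3} violate $(\mathrm C_*)$. They are thus singular and satisfy neither the joint nor the conditional Cram\'er condition. Their expansions are nevertheless valid for all $K\le2\rho(\gamma)$.

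\subsection{Examples of specific $t$-tests}

The ordinary, pooled and Welch statistics, with biased or unbiased variance estimators, satisfy \eqref{range} when the sample sizes are comparable. In the two-sample tests one population may be lattice, and $n_x/n_y$ need not converge. The one-sample moderated statistic has
\[
A=\frac{d_0s_0^2+n\sigma_x^2}{d_0+n-1},\qquad B=\frac n{d_0+n-1},
\]
where $d_0$ and $s_0^2$ are the prior degrees of freedom and variance. Theorem \ref{t1} is uniform over all $d_0\ge0$ and over $s_0^2$ in compact subsets of $(0,\infty)$. This includes choices such as $d_0=\sqrt n$, for which $B$ is not a power series in $1/n$.

\section{Discussion}

Studentization requires no extra moments at any order, but from the third correction term on it requires extra smoothness. The effect depends on asymmetry. For symmetric $X$ we have $|f(u,v)|^2\le E\cos^2(uX)=(1+f(2u,0))/2$, so $(\mathrm C_0)$ implies $(\mathrm C_*)$ and every order allowed by the moments is valid.

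This example also shows that our thresholds are sharp over the classes $(\mathrm C_\gamma)$ without being necessary for each individual law. For $K=1$ and the ordinary statistic, the non-lattice condition of \cite{BP} remains weaker than ours. We have not treated samples with $n_x/n_y$ tending to zero or infinity.

\appendix

\section{Proofs of Propositions}\label{app:prop}

Fourier transforms are normalized by $g(y)=\int\hat g(\omega)e^{i\omega\cdot y}\,d\omega$. We use two standard estimates \cite[Ch.~VIII, \S1]{stein} for a real phase $\varphi$ and a smooth amplitude $a$ compactly supported in a bounded interval.
\begin{itemize}
\item \emph{Non-stationary phase.} If $|\varphi'|\ge1/2$ on the interval, then $|\int ae^{it\varphi}|\le C_N|t|^{-N}$ for every $N$. The constant depends on the interval and on bounds for finitely many derivatives of $a$ and $\varphi'$.
\item \emph{Van der Corput's lemma.} If $|\varphi''|\ge t>0$ on the interval, then $|\int ae^{i\varphi}|\le Ct^{-1/2}\int|a'|$.
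\end{itemize}

Let $I$ be a bounded open interval containing the support of $\nu$. Suppose $d>0$. For $g\in C_c^\infty$, $V\ge1$ and real $u$,
\begin{equation}\label{CS}
\Big|\int e^{iux}g\,d\nu\Big|^2\le C\big(\|g\|_2^2+V^{-2}\|g'\|_2^2\big)\,V(V+|u|)^{-d}.
\end{equation}
Indeed, the integral equals $\int\hat g(\omega)f_\nu(u+\omega,0)\,d\omega$. Apply the Cauchy--Schwarz inequality with weight $1+\omega^2/V^2$, Plancherel's identity, and the bound
\[
\int|u+\omega|^{-d}(1+\omega^2/V^2)^{-1}\,d\omega\le CV(V+|u|)^{-d},
\]
which holds because $0<d<1$.

\begin{proof}[Proof of Proposition \ref{p1}]
(i) In all cases $\nu$ satisfies Cram\'er's condition. Its support is therefore infinite, and $(x,x^2)$ has a non-singular covariance matrix under $\nu$. So $\ell(\xi)\ge c|\xi|$ on some disc $|\xi|\le2r_0$. Cram\'er's condition also gives $\inf_{|u|\ge r_0}\ell(u,0)>0$. Since $\ell(u,v)\ge\ell(u,0)-C|v|$, any small enough $c_0\le r_0$ works.

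(ii) Suppose that $\ell(\xi_j)\le\delta$, $|u_j|\to\infty$ and $|v_j|\le M|u_j|^d$. If $d=0$, two of these points satisfy $|v_i-v_j|\le c_0$ and $|u_i-u_j|\ge1$. Their difference has $\ell\le2\delta$, which contradicts (i) for a small $\delta$ independent of $M$.

Let $d>0$ and $\epsilon>0$. Choose $\psi\in C_c^\infty(I)$ with $0\le\psi\le1$ and $\|\psi\|_2\le\epsilon$, such that the singular part of $(1-\psi)\nu$ has mass at most $\epsilon$. By \eqref{CS} with $g=\psi e^{iv_jx^2}$ and $V=M|u_j|^d$,
\[
\limsup_j\Big|\int\psi e_{\xi_j}\,d\nu\Big|\le C\sqrt M\,\epsilon.
\]
The integral of $e_{\xi_j}$ against the absolutely continuous part of $(1-\psi)\nu$ tends to zero: approximate its density in $L^1$ by $C_c^\infty$ functions and use non-stationary phase, noting that $v_j=o(u_j)$. As $\epsilon$ is arbitrary, $f_\nu(\xi_j)\to0$. This contradicts $\ell(\xi_j)\le1/2$.

(iii) Bounding an indicator by a multiple of the Fej\'er kernel gives, for $h>0$,
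\begin{equation}\label{energy}
(\nu\otimes\nu)(|x-x'|\le h)\le Ch\int_{|u|\le1/h}|f_\nu(u,0)|^2\,du\le Ch^d.
\end{equation}
Put $\varphi(x)=ux+vx^2-\arg f_\nu(\xi)$ and take any $l>\ell(\xi)$. Since $\int(1-\cos\varphi)\,d\nu=1-|f_\nu(\xi)|\le l^2$, the set where $\operatorname{dist}(\varphi,2\pi\mathbb Z)\le Cl$ has mass at least $3/4$.

For small $\kappa$, the set $\{x\in I:|\varphi'(x)|<\kappa|\xi|\}$ is empty unless $|v|\ge c|\xi|$. It is thus an interval of length at most $C\kappa$. By \eqref{energy} we can fix $\kappa$ so that its mass is at most $1/4$. On each of the at most two remaining intervals, $\varphi$ is monotone with variation at most $C|\xi|$. Hence mass at least $1/2$ is carried by at most $C|\xi|$ disjoint intervals, each of length at most $Cl/|\xi|$. The Cauchy--Schwarz inequality and \eqref{energy} give $c/|\xi|\le(l/|\xi|)^d$. Let $l\downarrow\ell(\xi)$.
\end{proof}

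\begin{proof}[Proof of Proposition \ref{p2}]
Throughout, $k$ is large and $T=k^{d/(1-d)}$, so that $(kT)^d=T$ and $k^{-2\rho}=k^{-2}T^{-3/2}$. By Proposition \ref{p1}(ii) there is $\lambda=\lambda_k\to\infty$ such that
\begin{equation}\label{cusp}
\ell(u,v)\le\delta,\quad|u|\ge\log k\quad\Longrightarrow\quad|v|\ge\lambda|u|^d.
\end{equation}
On $E_k$ this gives $|v|\ge\lambda(k|v|)^d$, and hence $|v|\ge\lambda T$.

Choose a maximal set $\mathcal R\subset E_k$ whose $v$-coordinates are pairwise at least $c_0$ apart. Each $\xi\in E_k$ has $v$-coordinate within $c_0$ of that of some $\xi'\in\mathcal R$. As $\ell(\xi-\xi')\le2/k$, Proposition \ref{p1}(i) gives $|\xi-\xi'|\le C/k$. The integral is therefore at most $Ck^{-2}\sum_{\mathcal R}|v|^{-3/2}$, and it suffices to prove
\begin{equation}\label{sum}
\sum_{\mathcal R}|v|^{-3/2}\le C\lambda^{-1/2}T^{-3/2}.
\end{equation}
For $d=0$ this follows from the separation of the points.

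Let $d>0$. Divide the $v$-axis into intervals of length $aT$, where $a>0$ is a small constant. Suppose that one interval contains the $v$-coordinates of $M\ge2$ points $\xi_1,\dots,\xi_M$ of $\mathcal R$. Let $S$ and $U\le aT$ be the diameters of their sets of $u$- and $v$-coordinates, respectively. We prove three estimates.

\smallskip
\emph{Spacing.} A nonzero difference $\eta=(u,v)$ of these points has $\ell(\eta)\le2/k$ and $|\eta|\ge c_0$. So $|\eta|\ge cT$ by Proposition \ref{p1}(iii). For small $a$ it follows that
\begin{equation}\label{diff}
|u|\ge cT,\qquad|v|\le Ca|u|,\qquad U\le CaS,
\end{equation}
with $c,C$ independent of $a$. By \eqref{cusp}, $|v|\ge\lambda|u|^d\ge c\lambda T^d$. Consequently
\begin{equation}\label{e1}
S\le U^{1/d},\qquad M\le2(M-1)\le C\lambda^{-1}UT^{-d}.
\end{equation}

\smallskip
\emph{Diameter.} We claim that
\begin{equation}\label{e2}
U\le\frac{4|v_1|}{\delta k}.
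\end{equation}
Take a difference $\eta=(u,v)$ with $|v|=U$, and an integer $m$ with $|m|\le|v_1|/U$ and $|v_1-mv|\le U$. For small $a$,
\[
|mu|\le|v_1|U^{(1-d)/d}\le a^{(1-d)/d}k|v_1|\le k|v_1|/2.
\]
Thus $|u_1-mu|\ge k|v_1|/2\ge kT$. If \eqref{e2} fails, then $\ell(\xi_1-m\eta)\le(1+2|m|)/k\le\delta$. Now \eqref{cusp} gives $U\ge(kT)^d=T$, which contradicts $U\le aT$.

\smallskip
\emph{Orthogonality.} Let $\eta_*$ be a difference with $u$-coordinate $S$. Consider the $J\ge\delta kM/8$ frequencies
\[
\zeta=2m\eta_*+\xi_j-\xi_1,\qquad0\le m\le\delta k/8,\quad1\le j\le M,
\]
with $m$ an integer. Each satisfies $|\zeta|\le CkS$ and $\ell(\zeta)\le\delta$, so $|f_\nu(\zeta)|^2\ge3/4$. Two of them with different indices differ by a vector $(u,v)$ with $|u|\ge1$ and $|v|\le Ca|u|$. For equal values of $m$ this is \eqref{diff}. For values $m\ne m'$ it follows from $|u|\ge|m-m'|S$ and $|v|\le3|m-m'|U$.

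Fix a real $\psi\in C_c^\infty(I)$ equal to one on the support of $\nu$, and let $\psi_1$ be any of $\psi$, $\psi'$, $x\psi$. For small $a$, non-stationary phase bounds the inner product of two distinct functions $\psi_1e_\zeta$ by $Cu^{-2}$, where $u$ is the difference of the first coordinates. Their Gram matrix therefore has bounded absolute row sums, and $\|\sum c_\zeta\psi_1e_\zeta\|_2^2\le C\sum|c_\zeta|^2$ for all coefficients $c_\zeta$. For $g=\psi\sum_\zeta\overline{f_\nu(\zeta)}\,e_\zeta$ and $V=kS$ we obtain
\[
\|g\|_2^2+V^{-2}\|g'\|_2^2\le CJ,\qquad\int g\,d\nu\ge\frac34J.
\]
Inequality \eqref{CS} with $u=0$ gives $J\le C(kS)^{1-d}$. Hence
\begin{equation}\label{e3}
M\le Ck^{-d}U^{(1-d)/d}.
\end{equation}

\smallskip
Multiplying the bounds on $M$ in \eqref{e1} and \eqref{e3} gives
\[
M^2\le C\lambda^{-1}U^{1/d}/T=C\lambda^{-1}k\,(U/T)^{1/d}.
\]
On the $j$th interval on either side of the origin, $|v|\asymp jT$. Only intervals with $j\ge\lambda$ are occupied, and \eqref{e2} gives $U/T\le C\min(1,j/k)$. Allowing also for intervals with a single point, we get
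\[
T^{3/2}\sum_{\mathcal R}|v|^{-3/2}\le C\sum_{j\ge\lambda}j^{-3/2}\Big\{1+\lambda^{-1/2}k^{1/2}\min(1,j/k)^{1/(2d)}\Big\}\le C\lambda^{-1/2},
\]
because $1/(2d)>1/2$. This is \eqref{sum}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
The area of $\Gamma$ is polynomial in $n$, so the part where $\ell>n^{-1/4}$ is negligible. Under $(\mathrm C_*)$ this part is all of $\Gamma$ for large $n$, since $|u|\to\infty$ and $v/u\to0$ uniformly on $\Gamma$.

Under $(\mathrm C_\gamma)$, let $1\le j\le n^{1/4}+1$. The part of $\Gamma$ where $j-1\le\sqrt n\,\ell\le j$ lies in $E_k$ with $k=\sqrt n/(j\Lambda)$, and $k\to\infty$ uniformly. By Proposition \ref{p2} it contributes at most $e^{-c_1(j-1)^2}(j\Lambda)^{2\rho}o(n^{-\rho})$. Sum over $j$.
\end{proof}

\section{Proofs of Theorems}\label{app:thm}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
It suffices to treat \eqref{two}. Put $\varepsilon=n^{-1/2}$. We first expand $P(\hat\theta>x)$ and $P(\hat\theta\ge x)$ for $0\le x\le\log n$. All estimates are uniform in such $x$ and over \eqref{range}. Truncating at $\sqrt n$, and giving $X$ and $X^2$ degrees one and two in $\varepsilon$, are known ways of reaching minimal moments; see for instance \cite{das}.

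\smallskip
\emph{Step 1: truncation.} Replace the laws of $X$ and $Y$ by their conditional laws on $[-\sqrt n,\sqrt n]$, keeping the constants $\sigma_x^2,\sigma_y^2$. Probabilities of events determined by the samples change by $o(\varepsilon^K)$. In Steps 1--5, $E$ refers to the truncated laws. For $j\le K+2$ the $j$th moments change by $o(\varepsilon^{K+2-j})$. By dominated convergence, $E|X|^{K+3}+E|Y|^{K+3}=o(\varepsilon^{-1})$. For large $n$ the law of $X$ still dominates $c\nu$.

Let $p=2K+2$. By Rosenthal's inequality the $p$th central moments of $\bar X$ and $\bar X_s$ are at most
\[
C\big(n^{-1}E(1+X^4)\big)^{p/2}+Cn^{1-p}E(1+|X|^{2p})=o(\varepsilon^K).
\]
Here we used $EX^4=O(\sqrt n)$ and $E|X|^{2p}=o(n^{p-(K+2)/2})$. The same holds for $Y$, and the means of all four averages tend to zero. So for every fixed $\eta>0$,
\begin{equation}\label{tail}
P\big(|\bar X|+|\bar X_s|+|\bar Y|+|\bar Y_s|>\eta\big)=o(\varepsilon^K).
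\end{equation}

\smallskip
\emph{Step 2: inversion.} Let $W=\sqrt n(\bar X-\bar Y)$ and $D=(\bar X_s,\bar Y_s,\bar Y,\varepsilon x)$. For small $y\in\mathbb R^4$ the equation
\[
h^2=A+B_x\{y_1-(y_3+y_4h)^2\}+B_y(y_2-y_3^2)
\]
has one negative and one positive root. With $\Theta=A+B_xy_1+B_yy_2-(B_x+B_y)y_3^2$, the positive root is
\[
h(y)=\frac{-B_xy_3y_4+\{B_x^2y_3^2y_4^2+(1+B_xy_4^2)\Theta\}^{1/2}}{1+B_xy_4^2}.
\]
On a ball $|y|\le2\eta$, with $\eta$ depending only on $L$, all derivatives of $h$ are bounded and
\begin{equation}\label{hb}
h(0)=\sqrt A,\qquad h\ge c,\qquad|\partial_1^jh|\le C_jB_x^j,\qquad|\partial_1^2h|\ge cB_x^2.
\end{equation}
Suppose $s^2>0$ and $|D|\le\eta$. Then $\hat\theta-x$ has the same sign as $W-xh(D)$. This is clear if $x=0$ or $W\le0$. Otherwise it holds because $s^2$ is the right side of the quadratic equation evaluated at $y=D$ and $h=W/x$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $|y|\le\eta$ and supported in $|y|<2\eta$. Let $\varrho_-$ and $\varrho_+$ be smooth probability densities supported in $(0,1)$ and $(-1,0)$, respectively. Put $H_\pm(w)=\int_{-\infty}^{n^Kw}\varrho_\pm$ and $I_\pm=E[\chi(D)H_\pm(W-xh(D))]$. By \eqref{tail},
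\begin{equation}\label{sandwich}
I_--o(\varepsilon^K)\le P(\hat\theta>x)\le P(\hat\theta\ge x)\le I_++o(\varepsilon^K).
\end{equation}
Write $z=1+i\tau$, $m_\pm(z)=\int\exp(-zn^{-K}w)\varrho_\pm(w)\,dw$ and $G_z=\chi e^{-zxh}$. Laplace inversion of $H_\pm$ gives
\begin{equation}\label{inv}
I_\pm=\frac1{2\pi}\int\frac{m_\pm(z)}z\,E\big[e^{zW}G_z(D)\big]\,d\tau.
\end{equation}
We have $|m_\pm(z)-1|\le Cn^{-K}|z|$ and $|m_\pm(z)|\le C_N(1+n^{-K}|\tau|)^{-N}$. By Step 1, $Ee^{\varepsilon b_xX}$ and $Ee^{-\varepsilon b_yY}$ are at most $1+C/n$. Hence $Ee^{-\sqrt n\bar Y}\le C$ and $Ee^W\le C$. In particular, the range $|\tau|>n^{K+1}$ in \eqref{inv} is negligible.

\smallskip
\emph{Step 3: the joint transform.} For $\omega\in\mathbb R^4$,
\[
M(z,\omega):=Ee^{zW+i\omega\cdot D}=e^{i\varepsilon\omega_4x}(Ee^\alpha)^{n_x}(Ee^\beta)^{n_y},
\]
where
\[
\alpha=b_x\{\varepsilon zX+i\varepsilon^2\omega_1(X^2-\sigma_x^2)\},\qquad
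\beta=b_y\{-\varepsilon zY+i\varepsilon^2\omega_2(Y^2-\sigma_y^2)+i\varepsilon^2\omega_3Y\}.
\]
Put $Z=|z|+|\omega|+x$. For fixed $|X|\le\sqrt n$, apply Taylor's formula to $e^\alpha$ as a function of $\varepsilon\in[0,n^{-1/2}]$. On this interval $|e^\alpha|\le e^L$, $|\alpha'|\le CZ(1+|X|)$, $|\alpha''|\le CZ(1+|X|)^2$ and $\alpha'''=0$. So the derivative of $e^\alpha$ of order $K+3$ is at most $CZ^{K+3}(1+|X|)^{K+3}$ in modulus. The coefficient of $\varepsilon^j$ is a polynomial of degree at most $j$ in $X$. By Step 1,
\[
Ee^\alpha=1+\tfrac12\varepsilon^2b_x^2\sigma_x^2z^2+\sum_{j=3}^{K+2}\varepsilon^jp_j(z,i\omega)+o(\varepsilon^{K+2})Z^{K+3},
\]
where the polynomial $p_j$ is formed from the untruncated moments up to order $j$. The same argument applies to $\beta$.

Take logarithms, multiply by $n_x=\varepsilon^{-2}/b_x$ and $n_y=\varepsilon^{-2}/b_y$, and exponentiate. For a small $\kappa=\kappa(K)\in(0,1)$ and all $Z\le n^\kappa$ this gives
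\begin{equation}\label{Mexp}
M(z,\omega)=e^{\sigma^2z^2/2}\Big\{\sum_{j=0}^K\varepsilon^jP_j(z,i\omega,x)+o(\varepsilon^K)Z^C\Big\}.
\end{equation}
Here $P_0=1$. For $j\ge1$, $P_j$ is a polynomial with $P_j(0,0,x)=0$, and its coefficients are continuous functions of $b_x,b_y$ and the moments up to order $j+2$.

\smallskip
\emph{Step 4: the range $|\tau|\le n^{\kappa/3}$.} By \eqref{hb}, derivatives of $G_z$ of order $j$ are $O(|z|^je^{-cx})$, so
\[
|\hat G_z(\omega)|\le C_Ne^{-cx}(1+|\omega|/|z|)^{-N}.
\]
Insert \eqref{Mexp} into $E[e^{zW}G_z(D)]=\int\hat G_z(\omega)M(z,\omega)\,d\omega$. The region $|\omega|>n^{\kappa/2}$ is negligible, both for the bounded function $M$ and for the polynomial terms. Up to a negligible error, the expectation is therefore
\[
e^{\sigma^2z^2/2}\Big\{\sum_{j=0}^K\varepsilon^j\big[P_j(z,\partial_y,x)G_z\big](0)+o(\varepsilon^K)|z|^C\Big\}.
\]
For $j\ge1$ the square bracket at $0$ is $e^{-zx\sqrt A}$ times a polynomial in $(z,x)$. This polynomial is divisible by $z$, since $G_0=1$ near the origin and $P_j(0,0,x)=0$.

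Because $|e^{\sigma^2z^2/2}|\le Ce^{-c\tau^2}$, we may replace $m_\pm$ by one, drop the remainder and extend the integral to all $\tau$, at a total cost $o(\varepsilon^K)$. We also have
\[
\frac1{2\pi}\int z^{l-1}e^{\sigma^2z^2/2-zw}\,d\tau=(-\partial_w)^l\{1-\Phi(w/\sigma)\},\qquad l\ge0.
\]
Taking $w=x\sqrt A$, we find that this range contributes
\begin{equation}\label{low}
1-\Phi(x/r)-\sum_{j=1}^K\varepsilon^jq_j^+(x)\phi(x/r)+o(\varepsilon^K)
\end{equation}
to \eqref{inv}. The coefficients of the polynomial $q_j^+$ are continuous functions of $A$, $B_x$, $B_y$, $b_x$, $b_y$ and the moments up to order $j+2$, and do not otherwise depend on $n$ or on the laws.

\smallskip
\emph{Step 5: the range $n^{\kappa/3}<|\tau|\le n^{K+1}$.} Condition on the second sample and put $g(y_1)=G_z(y_1,D_2,D_3,D_4)$. Writing $\omega$ for the scalar $\omega_1$, the conditional expectation of $e^{zW}G_z(D)$ is
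\[
e^{-z\sqrt n\bar Y}\int\hat g(\omega)(Ee^\alpha)^{n_x}\,d\omega.
\]
Set $u=b_x\tau/\sqrt n$ and $v=b_x\omega/n$. The law of $X$ weighted by $e^{\varepsilon b_xX}$ has mass at most $1+C/n$ and dominates $c\nu$. Hence $|Ee^\alpha|\le1+C/n-c(1-|f_\nu(u,v)|)$, and
\[
|Ee^\alpha|^{n_x}\le Ce^{-c_1n\ell(u,v)^2}.
\]

The integral defining $\hat g(\omega)$ has phase $-\omega y_1-\tau xh$ and amplitude $\chi e^{-xh}$, all of whose derivatives are $O(e^{-cx})$. By \eqref{hb}, van der Corput's lemma and non-stationary phase, uniformly in the second sample,
\[
|\hat g(\omega)|\le Ce^{-cx}\min\{1,(|\tau|xB_x^2)^{-1/2}\},\qquad
|\hat g(\omega)|\le C_N|\omega|^{-N}\quad\text{if }|\omega|\ge C_1|\tau|xB_x,
\]
for a sufficiently large constant $C_1$. Since $Ee^{-\sqrt n\bar Y}\le C$, it remains to integrate these bounds against $|\tau|^{-1}e^{-c_1n\ell^2}\,d\omega\,d\tau$.

The region $|v|\le c_0$ is negligible, because $n\ell^2\ge cn^{2\kappa/3}$ there by Proposition \ref{p1}(i). The region where $|v|>c_0$ and $|\omega|\ge C_1|\tau|xB_x$ is negligible, because $|\omega|\ge cn$ there. In the remaining region $|\omega|<C_1|\tau|xB_x$, so $xB_x>0$ and
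\[
|\tau|^{-1}|\hat g(\omega)|\le Ce^{-cx}|\tau|^{-3/2}x^{-1/2}B_x^{-1}\le Cxe^{-cx}|\omega|^{-3/2}.
\]
In the variables $(u,v)$ this region lies in the set $\Gamma$ of Proposition \ref{p3}, with $\Lambda=1+C_1Lx$ and $p=K+1$. Also $|\omega|^{-3/2}d\omega\,d\tau=b_x^{-1/2}|v|^{-3/2}du\,dv$. Its contribution is thus at most
\[
Cxe^{-cx}(1+x)^{2\rho}\,o(n^{-\rho})=o(n^{-\rho})
\]
under $(\mathrm C_\gamma)$, and it is negligible under $(\mathrm C_*)$.

\smallskip
\emph{Step 6: conclusion.} By \eqref{sandwich}, both tail probabilities are given by \eqref{low}, within the asserted error, for $0\le x\le\log n$. The explicit terms of \eqref{low} are negligible for $x\ge\log n$, so monotonicity extends the result to all $x\ge0$. Applying it to $(-X,-Y)$ gives an expansion of $P(\hat\theta\le x)$ for $x\le0$, with polynomials $q_j^-$ of the same kind.

It remains to check that $q_j^\pm=q_j$. We use the following case of \cite[Theorem 2]{BG78}. For a smooth function of the mean of bounded i.i.d.\ vectors satisfying Cram\'er's condition, with nonzero gradient at their expectation, the formal EE is valid to every order.

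Suppose that $X$ and $Y$ have smooth compactly supported densities, that $A,B_x,B_y$ are fixed, and that $n_x/n_y$ is a fixed rational number. Group the observations into i.i.d.\ blocks in this ratio. The vector of block sums of $X,X^2,Y,Y^2$ satisfies Cram\'er's condition, so the quoted theorem applies. Uniqueness of asymptotic expansions gives $q_j^\pm=q_j$ in this case. The moments up to order $K+2$ of any admissible pair of laws are limits of the moments of such pairs, and rational ratios are dense. The identity therefore holds in general by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We multiply a smooth density by a rapidly oscillating periodic weight, in the manner of Kaufman's construction of singular measures with Fourier decay \cite{kaufman}, but with a quadratic phase. This produces a nearly lattice structure, which is also the mechanism of the G\"otze--van Zwet example in \cite{GB}. A standard Baire category argument then yields a single law.

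Enlarging $\epsilon_n$, we may assume $\epsilon_n\ge1/\log n$ for $n\ge2$. Put
\[
t=t_n=\epsilon_n^{-1/3}n^{\gamma/(1-2\gamma)}.
\]
Then $t\to\infty$ at most polynomially, and $n^{-1}t^{-3/2}=\epsilon_n^{1/2}n^{-\rho}$.

Let $\mathcal P$ be the closure of the set of laws with $C^\infty$ densities supported in $[-1,1]$, in the metric
\[
\|\mu-\mu'\|=\sup_u(1+|u|)^\gamma|f_\mu(u,0)-f_{\mu'}(u,0)|.
\]
By L\'evy's continuity theorem, $\mathcal P$ is complete and convergence in it implies weak convergence. Each $\mu\in\mathcal P$ has $f_\mu(u,0)=o(|u|^{-\gamma})$, and hence has no atoms.

Take a sample of size $n$ from $\mu$ and center it at the mean of $\mu$. Put $S=\sum X_i$, $Q=\sum X_i^2$ and $R=S/\sqrt Q$. The ordinary statistic is $\hat\theta=R/\sqrt{1-R^2/n}$. Fix a nonzero smooth $a\ge0$ supported in $[-1,1]$, and define the test function
\[
\Psi_n(w)=e^{intw^2}a\big(\sqrt n(w-1)\big).
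\]
Steps 1--3 prove the following claim: for every $\mu$ with a $C_c^\infty$ density there are laws $\mu_n$ with $C_c^\infty$ densities and the same support such that
\begin{equation}\label{claim}
\|\mu_n-\mu\|\to0,\qquad\liminf_n\sqrt{nt}\,|E_{\mu_n}\Psi_n(R)|>0.
\end{equation}
An increasing affine map leaves $R$ unchanged and alters the metric by bounded factors. So in proving the claim we may assume that $\mu$ has mean zero and variance one.

\smallskip
\emph{Step 1: the perturbation.} Let $u_n=2t\sqrt n$, $\xi_n=(u_n,-t)$ and
\[
d\mu_n=c_n^{-1}\sum_{m\in\mathbb Z}e^{-m^2/n}e_{m\xi_n}\,d\mu,
\]
where $c_n$ normalizes the mass. The weight is positive by Poisson summation, and
\begin{equation}\label{series}
c_nf_{\mu_n}(\xi)=\sum_me^{-m^2/n}f_\mu(\xi+m\xi_n).
\end{equation}
Van der Corput's lemma and non-stationary phase give
\begin{equation}\label{fmu}
|f_\mu(u,v)|\le C|v|^{-1/2},\qquad|f_\mu(u,v)|\le C_N|u|^{-N}\quad\text{if }|u|\ge C_0|v|.
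\end{equation}
The same bounds hold for the measures $x\,d\mu$ and $x^2d\mu$.

If $|\xi|\le tn^{1/4}$ and $m\ne0$, then $\xi+m\xi_n$ has first coordinate at least $|m|t\sqrt n$ and second at most $2|m|tn^{1/4}$ in modulus. Hence $c_n-1$, $\int x\,d\mu_n$ and $\int x^2d\mu_n-1$ are negligible. For the same reason, uniformly in $|\xi|\le tn^{1/4}$,
\begin{equation}\label{copy}
f_{\mu_n}(\xi_n+\xi)-e^{-1/n}f_\mu(\xi)\quad\text{is negligible.}
\end{equation}

For real $u$ and $m\ne0$ put $h_m=1+|u+mu_n|/(|m|t)$. By \eqref{fmu},
\[
|f_\mu(u+mu_n,-mt)|\le C(|m|t)^{-1/2}h_m^{-3}.
\]
Moreover $1+|u|\le2|m|u_nh_m$ and $1+|m+u/u_n|\le(1+|m|/\sqrt n)h_m$. Therefore
\begin{align*}
(1+|u|)^\gamma\sum_{m\ne0}e^{-m^2/n}|f_\mu(u+mu_n,-mt)|
&\le Cu_n^\gamma t^{-1/2}\sum_{m\ne0}e^{-m^2/n}h_m^{-2}\\
&\le Cu_n^\gamma t^{-1/2}\sum_m(1+|m+u/u_n|)^{-2}.
\end{align*}
The last sum is bounded uniformly in $u$, and $u_n^\gamma t^{-1/2}=2^\gamma\epsilon_n^{(1-2\gamma)/6}\to0$. By \eqref{series}, $\|\mu_n-\mu\|\to0$.

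\smallskip
\emph{Step 2: transfer to $\mu$.} Compute $S,Q,R$ now from the uncentered observations, and put $V=\sqrt Q-\sqrt n$ and $y=\sqrt n(R-1)$. By Hoeffding's inequality, the event $|V|>n^{1/8}$ has negligible probability under $\mu_n$. Off this event, centering changes $R$ negligibly. As $\Psi_n'$ is polynomially bounded, omitting the centering changes $E_{\mu_n}\Psi_n(R)$ negligibly.

Since $V-y=\sqrt Q-\sqrt nR$, we have the identity
\[
ntR^2=u_nS-tQ+t(V-y)^2.
\]
Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$, and put
\[
H(S,Q)=e^{it(V-y)^2}a(y)\chi(n^{-1/8}V).
\]
Up to a negligible error, $E_{\mu_n}\Psi_n(R)$ equals
\[
E_{\mu_n}\big[e^{i\xi_n\cdot(S,Q)}H(S,Q)\big]=\int\hat H(\xi)f_{\mu_n}(\xi_n+\xi)^n\,d\xi.
\]
On the support of $H$ we have $Q\asymp n$ and $S\asymp\sqrt n$. There, all derivatives of positive order of $V$ and $y$ with respect to $(S,Q)$ are bounded, so derivatives of $H$ of order $j$ are $O((tn^{1/8})^j)$. Thus $\int|\hat H|$ is polynomially bounded, and its part over $|\xi|>tn^{1/4}$ is negligible. By \eqref{copy},
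\begin{equation}\label{transfer}
E_{\mu_n}\Psi_n(R)-e^{-1}E_\mu H(S,Q)\quad\text{is negligible.}
\end{equation}

\smallskip
\emph{Step 3: stationary phase.} By \eqref{fmu}, $|f_\mu(\xi)|\le C|\xi|^{-1/2}$. Hence, under $\mu$ and for large $n$, the vector $(S,Q-n)/\sqrt n$ has a $C^1$ density $p_n$. Let $p$ be its non-degenerate Gaussian limit. As in the usual proof of the local limit theorem, $\int(1+|\xi|)|\hat p_n-\hat p|\,d\xi=O(n^{-1/2})$. So $p_n-p$ and its gradient are uniformly $O(n^{-1/2})$.

Changing variables to $(y,V)$ gives
\[
E_\mu H=n^{-1/2}\int a(y)\int e^{it(V-y)^2}g_{n,y}(V)\,dV\,dy,
\]
where, with $\varepsilon=n^{-1/2}$,
\[
g_{n,y}(V)=2(1+\varepsilon V)^2\,p_n\big((1+\varepsilon y)(1+\varepsilon V),\,2V+\varepsilon V^2\big)\,\chi(n^{-1/8}V).
\]
Put $g(V)=2p(1,2V)$. The support of $g_{n,y}$ has length $O(n^{1/8})$. The bounds on $p_n-p$ and dominated convergence therefore show that $g_{n,y}\to g$ and $g_{n,y}'\to g'$ in $L^2$, uniformly in $|y|\le1$. It follows that $\hat g_{n,y}\to\hat g$ in $L^1$. By Fresnel's formula,
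\[
\int e^{it(V-y)^2}g_{n,y}(V)\,dV=\sqrt{\pi/t}\;e^{i\pi/4}\int\hat g_{n,y}(\omega)e^{i\omega y-i\omega^2/(4t)}\,d\omega.
\]
Since $t\to\infty$,
\[
\sqrt{nt}\,E_\mu H\longrightarrow2\sqrt\pi\,e^{i\pi/4}\int a(y)p(1,2y)\,dy\ne0.
\]
Together with \eqref{transfer}, this proves \eqref{claim}.

\smallskip
\emph{Step 4: a single law.} Let $\mathcal U_N$ be the set of $\mu\in\mathcal P$ such that
\begin{equation}\label{large}
|E_\mu\Psi_n(R)|>\epsilon_n^{1/4}(nt_n)^{-1/2}
\end{equation}
for some $n\ge N$. For fixed $n$ the left side is continuous on $\mathcal P$, because the centered laws depend weakly continuously on $\mu$ and $Q>0$ almost surely. So $\mathcal U_N$ is open, and it is dense by \eqref{claim}. By Baire's theorem some $\mu\in\mathcal P$ satisfies \eqref{large} for infinitely many $n$. Let $X$ have this law, centered.

For any $K$, the functions $G_n(w)=\tilde F_{n,K}(w/\sqrt{1-w^2/n})$ have derivatives of each order bounded near $w=1$, uniformly in $n$. Substituting $w=1+y/\sqrt n$ and applying non-stationary phase with parameter $t\sqrt n$ shows that $\int\Psi_n\,dG_n$ is negligible. Since $|P(R\le w)-G_n(w)|\le\Delta_{n,K}$, integration by parts gives
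\[
\Big|E\Psi_n(R)-\int\Psi_n\,dG_n\Big|\le\Delta_{n,K}\int|\Psi_n'|\le Ct\sqrt n\,\Delta_{n,K}.
\]
By \eqref{large}, $\Delta_{n,K}\ge c\,\epsilon_n^{1/4}n^{-1}t^{-3/2}=c\,\epsilon_n^{3/4}n^{-\rho}$ for infinitely many $n$. This proves the theorem.
\end{proof}

\end{document}
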